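\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf How Many One-Sided Dynamic Principal Components Does a Time Series Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-sided dynamic principal components (ODPC) are extracted one at a time, each from the residuals left by the previous ones. One component is known to recover a dynamic factor model with one factor. We determine what happens with several factors. For a process with rational spectral density, we reduce the search over all one-sided filters to a finite dimensional problem. We then prove that the extraction always ends within $n$ steps, where $n$ is the state dimension, and that for almost every process driven by $q\geq2$ shocks it takes exactly $n$ steps. Thus ODPC needs at least as many components as ordinary principal components, and it can need more components than there are series. In the worst case, the number of components needed to leave a fraction $\varepsilon$ of the variance is of order $q\log(1/\varepsilon)$. In almost every large factor model with $q\geq2$ shocks and more than $q$ static factors, ODPC with growing lags recovers the common part if and only if at least $n$ components are used, and its forecasts are asymptotically inefficient for every number of components. Fitting $q$ components jointly removes both defects.
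\end{abstract}

\section{Introduction}
\label{sec:intro}

Three integers describe the size of a stationary vector time series: the rank $q$ of its spectral density, the rank $r$ of its covariance matrix, and the dimension $n$ of its state. They satisfy $q\leq r\leq n$. Ordinary principal components, used for forecasting by \cite{SW}, reconstruct the series exactly with $r$ components. The dynamic principal components of \cite{Brillinger}, on which \cite{FHLR00} based the generalized dynamic factor model, need only $q$, but they use future observations. Much work has aimed at keeping this parsimony while using only the past. \cite{FHLR05} return to static factors in a second step, \cite{FHLZ15,FHLZ17} use singular autoregressions, and \cite{Gersing} gives conditions for the existence of one-sided representations.

\cite{PSY} proposed a model-free solution. Their first one-sided dynamic principal component (ODPC) is the linear combination of present and past observations whose own present and past best reconstruct the series. Each later component is the first ODPC of the current residuals. Forecasts are obtained from a univariate model for each component. They proved that one component recovers the common part of a model with one factor; \cite{Smucler} gave a result of the same kind for the two-sided components of \cite{PY}. By analogy with Brillinger's components, one would expect $q$ components to recover $q$ factors. As far as we know this question has been open, and it was not known whether the extraction ends at all. For tensors, subtracting a best rank-one approximation can increase the rank \citep{SC}.

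We show that the extraction does end, and that the number of steps is governed by the third integer. If $q=1$, one component suffices. If $q\geq2$, the number of components is, for almost every process, exactly $n$. Hence the parsimony found with one factor disappears as soon as there are two.

Some ingredients have antecedents. The principle that a real-time encoder of a Markov source needs only the current state and the memory of the decoder is due to \cite{Wit}. \cite{Belabbas} studied optimal noisy sensors for the Kalman filter, with first order conditions that involve a pair of Gramians, as ours do. The variance explained by the first ODPC is the squared norm of a Hankel operator from $H^\infty$ to $H^2$. \cite{BNP} studied such operators, and showed that for matrix symbols the usual distance formula for their norm can fail. \cite{PV} studied the degree of rational solutions to a different analytic approximation problem. These works do not consider repeated extraction from residuals.

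In Section \ref{sec:comp} we solve the population problem with unrestricted lags, and show that computing its solution is NP-hard. Section \ref{sec:number} contains the main result, on the number of components, together with the worst-case rate at which the residuals decrease. In Section \ref{sec:dfm} we obtain the consequences for consistency and forecasting in large factor models. Section \ref{sec:conclu} discusses the scope of the results. All proofs are in Section \ref{sec:appen}.

\section{Population components and their computation}
\label{sec:comp}

All processes are real, have mean zero and are jointly second order stationary. We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Vert v\Vert_2^2=\E\Vert v\Vert^2$, and $L$ for the lag operator. The closed linear span of the coordinates of $y_s$, $s\leq t$, is $\cH_t(y)$, and $P(\cdot\mid\cH)$ is the orthogonal projection on $\cH$. A matrix is stable if its spectral radius is less than one.

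Let $y_t$ be a vector process. Its first ODPC with $(k_1,k_2)$ lags minimizes $\Vert y_t-\widehat y_t\Vert_2^2$ over
\[
f_t=\sum_{h=0}^{k_1}a_h'y_{t-h},\qquad \widehat y_t=\sum_{h=0}^{k_2}b_hf_{t-h}.
\]
With \emph{unrestricted lags}, $f$ is any stationary process with $f_t\in\cH_t(y)$, and $\widehat y_t=P(y_t\mid\cH_t(f))$. Approximating first the decoder and then the encoder by finite filters shows that the optimal error with $(k_1,k_2)$ lags tends to the unrestricted one as $k_1,k_2\to\infty$. If $f_t$ has dimension $p$ instead of one, we speak of $p$ \emph{joint} components.

\begin{condition}
\label{cond:rat}
The process $y_t$ is not zero and has a rational spectral density.
\end{condition}

This covers all stationary VARMA processes, singular or not. Such a process can be written as
\begin{equation}
y_t=Cx_t,\qquad x_t=Ax_{t-1}+B\epsilon_t,
\label{eq:ss}
\end{equation}
where $A$ is $n\times n$ and stable, $B$ is $n\times q$, $C$ is $r\times n$, and $\epsilon_t$ is white noise with identity covariance. For fixed $q$ and $r$, let $\Theta_n$ be the open set of these triples $\theta=(A,B,C)$. A triple is \emph{minimal} if it is reachable and observable, and \emph{invertible} if $x_t\in\cH_t(y)$.

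Let $q(y)$ be the rank of the spectral density and $r(y)$ the rank of $\Var(y_t)$. The \emph{state dimension} $n(y)$ is the dimension of the span of the coordinates of $P(y_{t+h}\mid\cH_t(y))$, $h\geq0$. It is also the rank of the Hankel matrix of autocovariances $(\E y_{t+i}y_{t-j}')_{i,j\geq0}$. Every representation has $n\geq n(y)$, and there is an invertible one with $n=n(y)$ and $q=q(y)$; see \cite{Akaike} and \cite{HD}.

For an $n\times p$ matrix $\ell$, put
\[
\Gamma=\Var(x_t),\qquad W=\sum_{h\geq0}A'^hC'CA^h,\qquad G(\ell)=\sum_{h\geq0}A^h\ell\ell'A'^h .
\]
If $c(\zeta)=C(I-\zeta A)^{-1}\ell$ is not zero, let $c=\gamma\phi$ be its inner--outer factorization. Thus $\gamma(\zeta)=\sum\gamma_h\zeta^h$ is real, rational, analytic on the closed unit disc and has orthonormal columns on the unit circle, and $\phi$ is outer (minimum phase). Put
\begin{equation}
K=\sum_{h\geq0}A'^hC'\gamma_h .
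\label{eq:K}
\end{equation}

\begin{theorem}
\label{theo:exact}
Assume Condition \ref{cond:rat} holds, and let \eqref{eq:ss} be invertible. With $p$ joint components and unrestricted lags, the smallest reconstruction error is attained and equals
\begin{equation}
\Tr(C\Gamma C')-\max\{\Tr(\ell'W\ell):\ \ell\in\R^{n\times p},\ G(\ell)\leq\Gamma\}.
\label{eq:program}
\end{equation}
For every maximizer $\ell$, the component $f_t=K'x_t$ and the reconstruction $\widehat y_t=\gamma(L)f_t$ are optimal. Every optimal reconstruction has this form.
\end{theorem}

The constraint in \eqref{eq:program} has the form of the Pick condition in tangential interpolation. The theorem gives exact bounds on the lags. For a VAR($k$), the vector $(y_t',\dots,y_{t-k+1}')'$ is a state, so $k_1=k-1$ loses nothing if $k_2$ is unrestricted. For a VMA($k$), the projection of $y_t$ on the past of any component involves only $k$ lags of its innovation, so $k_2=k$ loses nothing if $k_1$ is unrestricted.

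Problem \eqref{eq:program} maximizes a convex function. The next result shows that, unless P $=$ NP, it has no efficiently computable solution like Brillinger's.

\begin{proposition}
\label{prop:hard}
Given the rational coefficients of a VAR(1), it is NP-hard to find the signs of the entries of $\Var(\widehat y_t)$ for an optimal reconstruction with one component and unrestricted lags.
\end{proposition}

\section{The number of components for stationary data}
\label{sec:number}

Let $y^0=y$, and let $y^j$ be the residual of the first ODPC of $y^{j-1}$. Lags are unrestricted unless we say otherwise. Let $N(y)$ be the first $j$ for which $y^j=0$. Optimal components need not be unique, and all statements hold for every choice among them.

A subset of a Euclidean space is \emph{thin} if it lies in the zero set of a non-zero polynomial. Thin sets are nowhere dense and have Lebesgue measure zero.

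\begin{theorem}
\label{theo:main}
\begin{itemize}
\item[(a)] Assume Condition \ref{cond:rat} holds. Then $n(y^j)\leq n(y^{j-1})-1$ whenever $y^{j-1}\neq0$, and
\[
q(y)\leq N(y)\leq n(y).
\]
If $q(y)=1$, then $N(y)=1$.
\item[(b)] Fix $2\leq q\leq r$ and $n\geq1$. For all $\theta\in\Theta_n$ outside a thin set, the process \eqref{eq:ss} satisfies
\[
N(y)=n(y)=n .
\]
\end{itemize}
\end{theorem}

For example, a generic bivariate VARMA(5,4) has $n=10$. Two ordinary principal components reconstruct it exactly, whereas ODPC needs ten.

The reason is that subtracting a component deletes one coordinate of the state. In a suitable basis, the residual is generated by the trailing blocks of $(A,B,C)$. Deleting $d$ further coordinates by a loss of reachability imposes $dq$ conditions on those blocks, but removes only $d$ of the first order equations. These numbers balance only when $q=1$.

Theorem \ref{theo:main} concerns exact reconstruction. The next theorem measures how much variance can remain.

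\begin{theorem}
\label{theo:rate}
\begin{itemize}
\item[(a)] If Condition \ref{cond:rat} holds and $q(y)\leq q$, then $\Vert y_t^N\Vert_2^2\leq(1-1/q)^N\Vert y_t\Vert_2^2$ for all $N\geq1$.
\item[(b)] There is an absolute constant $\omega\in(0,1)$ with the following property. For every $q\geq2$ and $N\geq1$ there is a VAR(1) with $q(y)\leq q$ such that, whatever lags are used at each step, finite or not, the ODPC residuals coincide with those of ordinary principal components, and
\[
\Vert y_t^N\Vert_2^2\geq\omega^{2+3N/q}\,\Vert y_t\Vert_2^2 .
\]
\end{itemize}
\end{theorem}

Part (a) is the usual bound for a greedy algorithm; part (b) shows that its order is right. For $q\geq2$ and $\varepsilon\leq\omega^4$, the worst-case number of components needed to leave at most a fraction $\varepsilon$ of the variance lies between two absolute constants times $q\log(1/\varepsilon)$. By contrast, $q$ joint components leave no error, since the innovations of $y$ are an admissible choice.

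\section{Consistency and forecasting in the dynamic factor model}
\label{sec:dfm}

Consider a panel of $m$ series,
\[
z_t=\Lambda y_t+e_t ,
\]
where $\Lambda$ is $m\times r$ and $y_t$ is the vector of static factors.

\begin{condition}
\label{cond:dfm}
\begin{itemize}
\item[(a)] The process $y_t$ satisfies Condition \ref{cond:rat} and does not depend on $m$, and $\Lambda'\Lambda/m\to I_r$.
\item[(b)] The process $e_t$ is uncorrelated with $y_t$ at all leads and lags. It has a spectral density whose eigenvalues are bounded uniformly in $m$ and in the frequency.
\end{itemize}
\end{condition}

Any positive definite limit in (a) can be reduced to $I_r$ by transforming $y_t$. Let $z^0=z$ and
\[
f_t^j=a^j(L)'z_t^{j-1},\qquad z_t^j=z_t^{j-1}-b^j(L)f_t^j,
\]
where the filters have finite numbers of lags, which may depend on $j$ and $m$. We say that the filters are \emph{nearly optimal} if, for each $j$, $\Vert z_t^j\Vert_2^2$ is within $o(m)$ of the infimum over filters with the same lags. We say that the lags are \emph{sufficient} if this infimum is within $o(m)$ of the one for unrestricted lags.

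This formulation covers estimated filters. Suppose that at each step the sample second moment matrix of the lags of $z_t$ involved lies between $1-\eta_m$ and $1+\eta_m$ times its expectation, with $\eta_m\to0$. Then each sample mean squared error is within the same factors of its population value, which is $O(m)$ at the optimum. Hence least squares filters are nearly optimal. For ergodic data this applies when the sample size tends to infinity before $m$.

The ODPC forecast, with the best univariate linear predictor of each component, is
\[
\widetilde z_{t+1\mid t}=\sum_{j=1}^NP\big(b^j(L)f^j_{t+1}\mid\cH_t(f^j)\big).
\]
Define
\[
\Delta_{m,N}=\frac1m\Big\Vert\Lambda y_t-\sum_{j=1}^Nb^j(L)f_t^j\Big\Vert_2^2,\qquad
\Phi_{m,N}=\frac1m\big\Vert\Lambda P(y_{t+1}\mid\cH_t(y))-\widetilde z_{t+1\mid t}\big\Vert_2^2 .
\]
Thus $\Delta_{m,N}$ is the error in the common part. By orthogonality, $\Phi_{m,N}$ is the excess error in forecasting the common part, relative to a forecaster who observes the factors.

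\begin{theorem}
\label{theo:dfm}
Assume Condition \ref{cond:dfm} holds and the filters are nearly optimal. Let $m\to\infty$.
\begin{itemize}
\item[(a)] If the lags are sufficient, then $\Delta_{m,N}\to0$ for every $N\geq n(y)$.
\item[(b)] Let $2\leq q<r\leq n$, and let $y$ be generated by $\theta\in\Theta_n$ outside a certain thin set. If all lags tend to infinity, at any rate, then
\[
\Delta_{m,N}\to0\quad\text{for }N\geq n,\qquad \liminf_m\Delta_{m,N}>0\quad\text{for }N<n,
\]
and $\liminf_m\Phi_{m,N}>0$ for every $N\geq1$.
\item[(c)] If $y$ is the process constructed for Theorem \ref{theo:rate}(b), then $\Delta_{m,N}\to\Vert y_t^N\Vert_2^2$ for every choice of lags.
\end{itemize}
\end{theorem}

Part (b) applies to a standard model, in which $q\geq2$ factors follow a VAR($s+1$) and are loaded with $s\geq1$ lags. Here $r=n=q(s+1)$, and almost every triple of this size is similar to one in the corresponding block companion form. For almost all autoregressive coefficients and limiting Gram matrices of the loadings, ODPC therefore needs $q(s+1)$ components, as many as the method of \cite{SW}.

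The following simple result locates the difficulty in the sequential extraction.

\begin{proposition}
\label{prop:joint}
Assume Condition \ref{cond:dfm} holds. Let $f_t$ consist of $p\geq q(y)$ nearly optimal joint components, with lags tending to infinity. Define $\Delta_{m,1}$ and $\Phi_{m,1}$ as above, with $f^1=f$. Then both tend to zero.
\end{proposition}

When $q(y)=p=1$ this is the original procedure, whose forecasts are thus asymptotically efficient with one factor.

\section{Conclusions and possible extensions}
\label{sec:conclu}

For generic processes with at least two shocks, two-sided, ordinary and one-sided principal components count, respectively, the shocks, the static factors and the states. The number of one-sided components needed for a complete fit should therefore not be read as a number of dynamic factors. When several components are needed, they should be fitted and forecast jointly.

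The results have limits. Theorems \ref{theo:main}(b) and \ref{theo:dfm}(b) concern unrestricted or growing lags. For small fixed lags we have the examples of Theorems \ref{theo:rate}(b) and \ref{theo:dfm}(c), but no generic count. A special family of models may lie inside the exceptional set. Finally, the variance left by $q$ components in a particular generic model is positive but may be small, and its size in economic panels is an empirical question.

\section{Appendix}
\label{sec:appen}

A \emph{flow} is an increasing family of closed subspaces $\cG_t$ that the time shift maps to $\cG_{t+1}$. A stationary vector process $x_t$ is a \emph{state} for this flow, with stable matrix $A$, if its coordinates lie in $\cG_t$ and
\[
w_t=x_t-Ax_{t-1}\perp\cG_{t-1}.
\]
If $\cG_t'\subset\cG_t$ is another flow, then $P(x_t\mid\cG_t')$ is a state for it with the same matrix, by iterated projection.

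We prove Theorem \ref{theo:exact} for a non-zero $y_t=Cx_t$, where $x_t$ is a state for any flow and the components range over stationary $f_t\in\cG_t$. The theorem is the case $\cG_t=\cH_t(y)$.

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Let $\nu_t$ be the standardized innovation of a component $f_t$, padded with zeros to dimension $p$, and let $\ell=\E x_t\nu_t'$. Since $P(x_t\mid\cG_{t-h})=A^hx_{t-h}$, we have $\E x_t\nu_{t-h}'=A^h\ell$, and $x_t$ is orthogonal to the remote past of $f$. The Wold decomposition gives
\begin{equation}
\widehat x_t:=P(x_t\mid\cH_t(f))=\sum_{h\geq0}A^h\ell\,\nu_{t-h}.
\label{eq:xhat}
\end{equation}
Hence $G(\ell)=\Var(\widehat x_t)\leq\Gamma$, and the error is $\Tr(C\Gamma C')-\Tr(\ell'W\ell)$. So \eqref{eq:program} is a lower bound. The maximum in it exists by compactness, and is positive because $y\neq0$.

Conversely, take a feasible $\ell$ with $c=\gamma\phi\neq0$. For any stationary $g_t\in\cG_t$ we have $\Vert\gamma(L)g_t\Vert_2=\Vert g_t\Vert_2$ and
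\[
\E y_t'\gamma(L)g_t=\sum_{h\geq0}\E(CA^hx_t)'\gamma_hg_t=\E(K'x_t)'g_t .
\]
Therefore
\begin{equation}
\Vert y_t-\gamma(L)g_t\Vert_2^2=\Tr(C\Gamma C')-\Tr(K'\Gamma K)+\Vert g_t-K'x_t\Vert_2^2 .
\label{eq:als}
\end{equation}
Write $c_h=CA^h\ell$. Then $K'A^j\ell=\sum_h\gamma_h'c_{h+j}$ is the $j$-th Fourier coefficient of $\gamma^*c=\phi$, that is,
\begin{equation}
K'(I-\zeta A)^{-1}\ell=\phi(\zeta).
\label{eq:phi}
\end{equation}
It follows that
\[
\Tr(K'\Gamma K)\geq\Tr(K'G(\ell)K)=\Vert\phi\Vert_{H^2}^2=\Vert c\Vert_{H^2}^2=\Tr(\ell'W\ell).
\]
If $\ell$ is a maximizer, $g_t=K'x_t$ therefore attains the lower bound.

Finally, let $f$ be optimal. Its $\ell$ is a maximizer and $\widehat y_t=\gamma(L)\phi(L)\nu_t$. By \eqref{eq:als}, optimality forces
\begin{equation}
\phi(L)\nu_t=K'x_t. \qedhere
\label{eq:fixed}
\end{equation}
\end{proof}

The next lemma describes the residual. Given a splitting of $\R^n$ into a line and a complementary hyperplane, choose an adapted basis, with the line first, and write
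\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad C=(C_1\ \ C_2).
\]
We call $\theta^*=(A_{22},B_2,C_2)$ a \emph{deflation} of $\theta=(A,B,C)$ if the series
\[
S=\sum_{h\geq0}A_{22}^hB_2B_2'A_{22}'^h,\qquad Q=\sum_{h\geq0}A_{22}'^hC_2'C_2A_{22}^h
\]
converge and
\begin{equation}
A_{22}SA_{12}'+B_2B_1'=0,\qquad A_{22}'QA_{21}+C_2'C_1=0 .
\label{eq:foc}
\end{equation}
These conditions do not depend on the adapted basis. A minimal deflation has $A_{22}$ stable, so it belongs to $\Theta_{n-1}$.

\begin{lemma}
\label{lem:step}
Let $x_t$ be a state for a flow, with $\Var(w_t)=BB'$, and let $y_t=Cx_t\neq0$. Let $f$ be an optimal scalar component, with $\nu$, $\ell$ and $K$ as above. Then $\R^n=\R\ell\oplus K^\perp$, and this splitting gives a deflation. In an adapted basis with first vector $\ell$,
\begin{equation}
y_t-\widehat y_t=C_2x_t^*,\qquad x_t^*=\sum_{h\geq0}A_{22}^hw_{2,t-h},\qquad \nu_t=A_{12}x_{t-1}^*+w_{1,t}.
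\label{eq:resid}
\end{equation}
The range of $S$ is invariant under $A_{22}$, contains $w_{2,t}$, and $A_{22}$ is stable on it. Thus the residual is a linear function of a state of dimension at most $n-1$ for the same flow.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Since $\phi$ is outer, $\sigma:=K'\ell=\phi(0)\neq0$. This gives the splitting. By \eqref{eq:xhat}, \eqref{eq:phi} and \eqref{eq:fixed}, $K'\widehat x_t=K'x_t$. Hence $u_t=x_t-\widehat x_t$ has coordinates $(0,x_t^*)$. The two block rows of $u_t=Au_{t-1}+w_t-\ell\nu_t$ are
\[
\nu_t=A_{12}x^*_{t-1}+w_{1,t},\qquad x_t^*=A_{22}x^*_{t-1}+w_{2,t}.
\]
As $\phi$ is outer, $\nu_t\in\cH_t(K'x)\subset\cH_t(w)$, and so $x_t^*\in\cH_t(w)$. Consequently $A_{22}^hx^*_{t-h}=P(x^*_t\mid\cG_{t-h})\to0$. This proves \eqref{eq:resid} and $S=\Var(x_t^*)$. The range of $S$ is the reachable subspace of $(A_{22},B_2)$, and $A_{22}^hS\to0$, which gives the assertions about that range. The first equation in \eqref{eq:foc} is the orthogonality $\E x_t^*\nu_t=0$.

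For the second equation, the first coordinate of $(I-\zeta A)^{-1}\ell$ is $\phi(\zeta)/\sigma$ by \eqref{eq:phi}. Solving for the other coordinates and dividing $c$ by $\phi$ gives
\[
\sigma\gamma(\zeta)=C_1+\zeta C_2(I-\zeta A_{22})^{-1}A_{21}.
\]
Take $v=(0,v_2)\in K^\perp$, and let $\psi(\zeta)$ be the first coordinate of $(I-\zeta A)^{-1}v$. Then $\psi(0)=0$, and the same computation gives
\[
C(I-\zeta A)^{-1}v=C_2(I-\zeta A_{22})^{-1}v_2+\sigma\gamma(\zeta)\psi(\zeta).
\]
Thus $C_2(I-\zeta A_{22})^{-1}v_2\in H^2$ for every $v_2$, so $Q$ converges. Take the $H^2$ inner product with $\gamma$. The left side gives $K'v=0$, by \eqref{eq:K}, and the last term gives $\sigma\psi(0)=0$. What remains is $(C_1'C_2+A_{21}'QA_{22})v_2=0$.
\end{proof}

We use standard facts on semialgebraic sets \citep[Chapters 2 and 9]{BCR}. Sets defined by polynomial inequalities and quantifiers are semialgebraic. Semialgebraic maps do not increase dimension. If all non-empty fibres of such a map have dimension $g$, the domain has dimension $g$ more than the image. Zariski closure preserves dimension, so a semialgebraic set of less than full dimension is thin.

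Being a deflation is a semialgebraic condition. Indeed, the series $S$ converges exactly when $X=A_{22}XA_{22}'+B_2B_2'$ has a positive semidefinite solution, and it is then the smallest one; similarly for $Q$. Put $D_n=n^2+n(q+r)$, the dimension of $\Theta_n$.

\begin{lemma}
\label{lem:count}
Let $q,r,n\geq2$, and let $\mathcal E\subset\Theta_{n-1}$ be thin and invariant under changes of basis. The triples in $\Theta_n$ that have a deflation which is not minimal, or which belongs to $\mathcal E$, form a thin set.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $s=n-1$. The splittings of $\R^n$ form a manifold of dimension $2s$, covered by finitely many charts with rational adapted bases. Fix a splitting and $\theta^*$. Let $d$ be the codimension of the reachable subspace $\mathcal R$ of $\theta^*$, and $d'$ the dimension of its unobservable subspace.

The first equation in \eqref{eq:foc} is linear in the $s+q$ entries of $(A_{12},B_1)$. Its matrix $(A_{22}S\ \ B_2)$ has range $\mathcal R$, so its solutions have dimension $q+d$. Likewise, the solutions $(A_{21},C_1)$ of the second have dimension $r+d'$. The scalar $A_{11}$ is free. Now
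\begin{equation}
D_n=D_s+2s+1+q+r .
\label{eq:dim}
\end{equation}
Hence, if $\theta^*$ ranges over a semialgebraic set of codimension $\kappa$ in $\R^{D_s}$ on which $(d,d')$ is constant, then $\theta$ ranges over a set of dimension at most $D_n-\kappa+d+d'$. It suffices to show that $\kappa>d+d'$ in each case.

For minimal triples in the Zariski closure of $\mathcal E$, $\kappa\geq1$ and $d=d'=0$.

Consider all triples with given $(d,d')\neq(0,0)$. The choice of $\mathcal R$ involves $d(s-d)$ parameters. Its invariance under $A_{22}$ imposes $d(s-d)$ linear conditions, and the inclusion of the columns of $B_2$ imposes $dq$ more. Thus $\kappa\geq dq\geq2d$. By transposition, $\kappa\geq d'r\geq2d'$. This suffices if $d\neq d'$.

Let $d=d'\geq1$. For each $\mathcal R$, the linear space of triples just described contains observable ones: take $A_{22}$ diagonal with distinct eigenvalues in a basis adapted to $\mathcal R$, and $C_2$ with no zero column. Its unobservable triples therefore form a proper algebraic subset, and $\kappa\geq dq+1>d+d'$.
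\end{proof}

The next fact is the generic absence of zeros in tall systems; see \cite{AD}. We include the short argument. Write $\Psi(\zeta)=C(I-\zeta A)^{-1}B$.

\begin{lemma}
\label{lem:inv}
If $n\leq r$ or $r>q$, the triples in $\Theta_n$ that are not invertible form a thin set.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
If $n\leq r$, it is enough that $C$ be injective. Let $n>r>q$, and let $B$ have rank $q$. The ranges of $(I-\zeta A)^{-1}B$, $|\zeta|\leq1$, lie in an algebraic cone in $\mathbb C^n$ of complex dimension at most $q+1\leq r$. For $C$ outside a thin set, the kernel of $C$ meets this cone only at zero. Then $\Psi$ is injective on the closed disc and has a stable causal left inverse, so $\epsilon_t\in\cH_t(y)$. The triples for which $\Psi$ is not injective on the closed disc form a semialgebraic set, which is therefore thin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
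(a) Apply Lemma \ref{lem:step} to an invertible representation of dimension $n(y)$. The residual $y^1$ is a function of a state of dimension at most $n(y)-1$ for the flow $\cH_t(y)$. Projecting that state on $\cH_t(y^1)$ shows that $n(y^1)\leq n(y)-1$. Iteration gives $N(y)\leq n(y)$. Each reconstruction has a transfer function of rank one, so $N(y)\geq q(y)$. If $q(y)=1$, the innovation of $y$ is a component with zero error.

(b) Let $\mathcal B_n$ be the set of triples for which some extraction ends in fewer than $n$ steps. Membership depends only on the autocovariances of $y$. We prove by induction that $\mathcal B_n$ is thin; part (a) then gives the result. The triples with $y=0$ form a thin set, which settles $n=1$.

Let $n\geq2$. By Lemma \ref{lem:step}, an invertible $\theta\in\mathcal B_n$ with $y\neq0$ has a deflation that generates $y^1$. This deflation is not minimal or belongs to $\mathcal B_{n-1}$. By Lemma \ref{lem:count}, the invertible members of $\mathcal B_n$ form a thin set. Lemma \ref{lem:inv} completes the induction step unless $n>r=q$.

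In that case let $\tau(\theta)$ list the autocovariances $CA^h\Gamma C'$, $0\leq h<2n$. The map $\tau$ is rational. It determines all autocovariances, because they satisfy a linear recursion of order $n$. Let $\mathcal U$ be the set of triples with $n(y)=n$ and $\det\Psi\not\equiv0$. These triples are minimal. Let $\mathcal U_0$ be the set of invertible triples in $\mathcal U$, that is, those with $\det\Psi\neq0$ in the open disc.

The semialgebraic set $\mathcal U_0$ has non-empty interior: it contains all minimal triples with $\det\Psi\neq0$ on the closed disc, and these exist, with $CB$ invertible and $A$ small. The complement of $\mathcal U$ is defined by the vanishing of Hankel minors or of $\det\Psi$, so it is thin. Projecting the state on $\cH_t(y)$ shows that every $\theta\in\mathcal U$ has the same autocovariances as some member of $\mathcal U_0$.

The group of changes of basis and orthogonal transformations of $\epsilon_t$ has dimension $g=n^2+q(q-1)/2$. It acts freely on $\mathcal U_0$, by minimality and because $\det\Psi\not\equiv0$. By uniqueness of the Wold representation and of minimal realizations, its orbits are the fibres of $\tau$ in $\mathcal U_0$. Let $\mathcal Z$ be the Zariski closure of $\mathcal B_n\cap\mathcal U_0$. It is thin and invariant under the group, so
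\[
\dim\tau(\mathcal Z\cap\mathcal U_0)<D_n-g=\dim\tau(\mathcal U_0).
\]
Some polynomial therefore vanishes on the first image and not on the second. Its composition with $\tau$ is a non-zero rational function that vanishes on $\mathcal B_n\cap\mathcal U$. Hence $\mathcal B_n$ is thin.
\end{proof}

For Theorem \ref{theo:rate} we use a matrix version of the Takenaka--Malmquist orthonormal system. Fix $J\geq2$. For $1\leq j\leq J$, let
\[
t_j=10^{-j},\qquad \lambda_j=\frac{1-t_j}{1+t_j},\qquad
\beta_j(\zeta)=\frac{\zeta-\lambda_j}{1-\lambda_j\zeta},\qquad
g_j(\zeta)=\frac{\sqrt{1-\lambda_j^2}}{1-\lambda_j\zeta}.
\]
In the variable $s=(1-\zeta)/(1+\zeta)$ we have $\beta_j=(t_j-s)/(t_j+s)$. On the unit circle, $|g_j|^2=t_j(1+|s|^2)/(t_j^2+|s|^2)$, so
\begin{equation}
|g_{j+1}|^2\leq10|g_j|^2 .
\label{eq:harnack}
\end{equation}
Let $U$ be the rotation of $\R^2$ by $\pi/3$, and let $\iota_1,\iota_2$ be the coordinate vectors. Define
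\[
T_J=I_2,\qquad T_{j-1}=U\diag(\beta_j,1)\,T_j,\qquad a_j=\iota_1'T_j .
\]
Each $T_j$ is unitary on the circle and contractive in the disc.

\begin{lemma}
\label{lem:corona}
There is an absolute constant $\delta>0$ such that $\Vert a_j(\zeta)\Vert\geq\delta$ for all $1\leq j\leq J$ and $|\zeta|<1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:corona}]
Let $\eta_h=2/(10^h+1)$. Then $|\beta_i(\lambda_k)|=1-\eta_{|i-k|}$ for $i\neq k$, and $\beta_i(\lambda_k)>0$ for $i<k$. Also $\prod_{h\geq1}(1-\eta_h)>1/2$ and $\sum_{h\geq2}\eta_h<1/45$.

Let $j<k\leq J$ and $h=k-j$. Since $\beta_k(\lambda_k)=0$, we have $a_j(\lambda_k)=\mu\,\iota_2'T_k(\lambda_k)$, where
\[
\mu=\iota_1'U(I-\eta_{h-1}\iota_1\iota_1')U\cdots(I-\eta_1\iota_1\iota_1')U\iota_2
\]
contains $h$ factors $U$. If $h=1$, then $|\mu|=\sqrt3/2$. If $h\geq2$, dropping $\eta_2,\dots,\eta_{h-1}$ changes $\mu$ by less than $1/45$ and leaves
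\[
\iota_1'U^h\iota_2-\eta_1(\iota_1'U^{h-1}\iota_1)(\iota_1'U\iota_2).
\]
Its modulus is $\sqrt3/22$ if $3$ divides $h$, and exceeds $0.7$ otherwise. Thus $|\mu|>1/20$. The smallest singular value of $T_k(\zeta)$ is at least $\prod_{i>k}|\beta_i(\zeta)|$, so $\Vert a_j(\lambda_k)\Vert>1/40$.

By the Schwarz lemma, $\Vert a_j(\zeta)-a_j(\lambda_k)\Vert\leq2|\beta_k(\zeta)|$. Hence $\Vert a_j(\zeta)\Vert\geq1/80$ if $|\beta_k(\zeta)|\leq1/160$ for some $k>j$.

At any other point, use $\Vert a_j\Vert\geq\prod_{k>j}|\beta_k|$ and $|\beta_k|\geq\big|t_k-|s|\big|/(t_k+|s|)$. At most two of the ratios $t_k/|s|$ lie in $(1/10,10)$, and their factors exceed $1/160$. The other factors have product at least $\prod_h(1-\eta_h)^2>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rate}]
(a) Each residual is a rational causal filter of the innovations of $y$, so it has at most $q$ standardized innovations of its own. Its variance is the sum of the variances explained by the past of each of them. One of them explains at least a fraction $1/q$, and it is an admissible component.

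(b) Let $\epsilon_t$ be bivariate white noise with identity covariance, $\xi^j=T_j(L)\epsilon$ and $x_{j,t}=g_j(L)a_j(L)\epsilon_t$. Each $\xi^j$ is white with identity covariance. Since the unit vector $g_j$ spans $H^2\ominus\beta_jH^2$,
\begin{equation}
\cH_t(\xi^j)=\cH_t(\xi^{j-1})\oplus\R x_{j,t}.
\label{eq:ladder}
\end{equation}
Thus $x_{j,t},\dots,x_{J,t}$ is an orthonormal basis of $\cH_t(\epsilon)\ominus\cH_t(\xi^{j-1})$. This vector is orthogonal to $\cH_{t-1}(\xi^{j-1})$, so its projection on $\cH_{t-1}(\epsilon)$ is a linear function of its own first lag. It is therefore a VAR(1), for every $j$.

Let $\Pi$ be the projection from $L^2$ of the circle onto $H^2$; integrals over the circle are normalized. The standardized innovation of any component is $a(L)\epsilon_t$, where $a$ is an analytic row of norm one on the circle. Its past explains the amount $\Vert\Pi(g_ia_ia^*)\Vert_{H^2}^2$ of the variance of $x_{i,t}$. By \eqref{eq:ladder},
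\begin{equation}
\Pi(g_ia_ia_j^*)=0\qquad\text{for }i>j.
\label{eq:orth}
\end{equation}

The corona theorem \citep{Carleson} states that if two analytic functions on the disc are bounded by one and their joint norm is at least $\delta$, then they satisfy a B\'ezout identity whose analytic coefficients are bounded in terms of $\delta$ only; see \citet[Chapter VIII]{Garnett}. By Lemma \ref{lem:corona}, for each $j$ there is an analytic row $d=(d_1,d_2)$ with $a_{j1}d_2-a_{j2}d_1=1$ and $\Vert d\Vert\leq\kappa_0$, where $\kappa_0$ is absolute.

Any bounded analytic row $a$ can now be written as $a=\alpha a_j+\psi d$, where $\alpha$ and $\psi$ are bounded and analytic, and $\psi$ is the determinant of the matrix with rows $a_j$ and $a$. On the circle, $|a_ja^*|^2=\Vert a\Vert^2-|\psi|^2$. Multiplication by $\bar\alpha$ preserves the kernel of $\Pi$. So \eqref{eq:orth} and \eqref{eq:harnack} give, for $i>j$,
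\[
\Vert\Pi(g_ia_ia^*)\Vert_{H^2}^2=\Vert\Pi(g_ia_id^*\bar\psi)\Vert_{H^2}^2\leq\kappa_0^2\,10^{i-j}\int|g_j|^2|\psi|^2 .
\]
Choose $\omega<1/20$ with $\kappa_0^2\sum_{h\geq1}(10\omega)^h\leq1/2$. Then
\begin{equation}
\sum_{i\geq j}\omega^i\Vert\Pi(g_ia_ia^*)\Vert_{H^2}^2\leq\omega^j\int|g_j|^2\Big(\Vert a\Vert^2-\frac12|\psi|^2\Big).
\label{eq:dominance}
\end{equation}

Take $p=\lfloor q/2\rfloor$ uncorrelated copies $x^{(0)},\dots,x^{(p-1)}$ of this process. Let $y$ have coordinates $(\omega^j2^{-u/p})^{1/2}x_j^{(u)}$, in the lexicographic order of $(j,u)$. It is a VAR(1) with $q(y)\leq2p$, and its covariance matrix is diagonal with strictly decreasing entries.

Suppose that the coordinates before $(j,u_0)$ have been removed. The innovation of the next component is given by a unit row $(a^{(0)},\dots,a^{(p-1)})$. Apply \eqref{eq:dominance} to each copy that is not exhausted, starting at its first remaining index $j_u\in\{j,j+1\}$. The weight of copy $u$ is $\omega^{j_u}2^{-u/p}|g_{j_u}|^2$. By \eqref{eq:harnack} and $\omega<1/20$, the weight of copy $u_0$ is strictly the largest at every frequency.

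The explained variance is therefore at most $\omega^j2^{-u_0/p}$, the variance of the first remaining coordinate. Equality requires $a^{(u)}=0$ for $u\neq u_0$, and $a^{(u_0)}=\alpha a_j$. In that case all later coordinates have zero projection, by \eqref{eq:orth}, and the first is reproduced exactly. This reconstruction is attained with no lags. It is thus the unique optimal one for every choice of lags, and it is the one given by the first ordinary principal component. By induction the coordinates are removed in order.

Take $J=\lceil N/p\rceil+1$. After $N$ steps all coordinates with $j=J$ remain, and their total variance is at least $p\omega^J/2$. The variance of $y$ is at most $2p\omega$. Since $p\geq q/3$, the ratio is at least $\omega^{\lceil N/p\rceil}/4\geq\omega^{2+3N/q}$.
\end{proof}

We need one more genericity statement for the forecasts. Let $2\leq q<r$. Call a triple \emph{regular} if it is minimal and invertible and all its deflations are regular; the empty triple is regular. By Lemmas \ref{lem:count} and \ref{lem:inv} and induction, the triples that are not regular form a thin set.

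Let $\theta_0,\dots,\theta_N$ be a chain of successive deflations of a regular triple. Let $x^j$ and $y^j$ be the state and the output of $\theta_j$, all driven by the same $\epsilon$. Define
\begin{equation}
X_N=P(y^N_{t+1}\mid\cH_t(\epsilon)),\qquad X_j=C_1A_{12}x_t^{j+1}+X_{j+1}\quad(j<N),
\label{eq:X}
\end{equation}
where $C_1$ and $A_{12}$ are the blocks of $\theta_j$.

\begin{lemma}
\label{lem:forecast}
Let $2\leq q<r$ and $n\geq2$. The regular triples in $\Theta_n$ that have a chain of length $1\leq N\leq n$ with $X_0=0$ form a thin set.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:forecast}]
Parametrize chains of minimal triples by the initial triple and the successive splittings. They form a semialgebraic set, on which $\Vert X_0\Vert_2^2$ is a semialgebraic function. The count in Lemma \ref{lem:count}, with $d=d'=0$, and induction show that the chains of a given length that start in $\Theta_{n-1}$ have dimension at most $D_{n-1}$.

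By Lemma \ref{lem:count} we may discard the $\theta_0$ that have a deflation with $A_{22}$ singular. Fix the first splitting and the chain $\theta_1,\dots,\theta_N$. This fixes $x^1$ and $X_1$. In \eqref{eq:foc}, $B_1$ and $C_1$ are now free, they determine $A_{12}$ and $A_{21}$, and
\[
C_1A_{12}x_t^1=-C_1B_1B_2'(SA_{22}')^{-1}x_t^1 .
\]
This is a non-zero bilinear function of $(B_1,C_1)$, because $B_2\neq0$ and $\Var(x_t^1)=S>0$. Hence $X_0=0$ confines $(B_1,C_1)$ to a proper algebraic subset. By \eqref{eq:dim}, such chains have dimension at most $D_n-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:dfm}]
Write $u\approx v$ if $\Vert u_t-v_t\Vert_2\to0$. Let $\bar\Lambda=\Lambda(\Lambda'\Lambda)^{-1/2}$, which has orthonormal columns, and let $\rho^j=m^{-1/2}(z^j-e)$. Then $\Delta_{m,j}=\Vert\rho_t^j\Vert_2^2$, $\rho^0\approx\bar\Lambda y$, and
\begin{equation}
m^{-1/2}\bar\Lambda'z^j\approx\bar\Lambda'\rho^j .
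\label{eq:observe}
\end{equation}

\emph{Removing the idiosyncratic part.} The spectral density of $\rho^j$ has rank at most $r+j$. Project $e$, at each frequency, on the range of this density. The result has bounded variance, by Condition \ref{cond:dfm}(b), and has the same value of $\E e_t'\rho_t^j$. Hence
\begin{equation}
m^{-1}\Vert z_t^j\Vert_2^2=m^{-1}\Vert e_t\Vert_2^2+\Vert\rho_t^j\Vert_2^2+O(m^{-1/2})\Vert\rho_t^j\Vert_2 ,
\label{eq:noise}
\end{equation}
uniformly over the filters. The same holds for competing filters with unrestricted lags. Comparison with the zero filter shows that $\Vert\rho_t^j\Vert_2$ is bounded and is at most $\Vert\rho_t^{j-1}\Vert_2+o(1)$. More generally, no admissible competitor at step $j$ lowers $\Vert\rho_t^j\Vert_2^2$ by more than $o(1)$.

It suffices to prove the assertions along a further subsequence of any given subsequence, so we pass to subsequences freely.

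(a) We show by induction on $j\leq n(y)$ that
\begin{equation}
\rho^j\approx\bar\Lambda Cx .
\label{eq:induct}
\end{equation}
Here $x$ may depend on $m$, has bounded variance, and is a state for a flow containing $\cH_t(z^j)$. Its stable matrix $A$ and the matrix $C$ do not depend on $m$, and its dimension is at most $n(y)-j$. For $j=0$ use the minimal invertible state of $y$ and the flow $\cH_t(y)\oplus\cH_t(e)$.

Assume \eqref{eq:induct}, and let $\bar x_t=P(x_t\mid\cH_t(z^j))$. This is a state for $\cH_t(z^j)$, and $C\bar x\approx Cx$ by \eqref{eq:observe}. Let $\nu$ be the standardized innovation of $f^{j+1}$, or zero if it has none. Along a subsequence, all autocovariances of $(\bar x,\nu)$ converge to those of a stationary process $(x^\infty,\nu^\infty)$. Then $x^\infty$ is a state for the flow generated by this pair, and $\nu^\infty$ is standard white noise or zero. The variance of any fixed absolutely summable filter of $(\bar x,\nu)$ converges to its value for the limit process.

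If $Cx^\infty=0$, then $\rho^j\approx0$ and $\rho^{j+1}\approx0$. Otherwise let $\ell=\E x_t^\infty\nu_t^\infty$ and $c(\zeta)=C(I-\zeta A)^{-1}\ell$. By \eqref{eq:xhat} and orthogonality,
\[
\Vert\rho_t^{j+1}\Vert_2^2=\Vert Cx_t^\infty-c(L)\nu_t^\infty\Vert_2^2
+\Vert\bar\Lambda c(L)\nu_t-m^{-1/2}b^{j+1}(L)f_t^{j+1}\Vert_2^2+o(1).
\]
By Theorem \ref{theo:exact}, the smallest error for the limit flow is attained by some component $K'x^\infty$ and decoder $\gamma$. Since the lags are sufficient, the component $K'\bar x$ with decoder $m^{1/2}\bar\Lambda\gamma$ is an admissible competitor. Its error tends to that smallest error. It follows that $\nu^\infty$ is optimal for the limit flow, and that
\begin{equation}
m^{-1/2}b^{j+1}(L)f^{j+1}\approx\bar\Lambda c(L)\nu .
\label{eq:limitfit}
\end{equation}

Lemma \ref{lem:step}, restricted to the range of $S$, now gives an identity
\[
Cx_t^\infty-c(L)\nu_t^\infty=C_*\sum_{h\geq0}A_*^hM\,(x^\infty_{t-h}-Ax^\infty_{t-h-1}),
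\]
with fixed matrices $C_*$ and $M$, and with $A_*$ stable and of smaller order than $A$. The filters are absolutely summable, so the same identity holds for $(\bar x,\nu)$ with $\approx$ in place of equality. The sum on the right, formed with $\bar x$, is a state for $\cH_t(z^j)\supset\cH_t(z^{j+1})$. This proves \eqref{eq:induct} for $j+1$. At $j=n(y)$ the state is empty, which proves (a).

(b) Let $\theta_0=\theta$ be regular, with $B$ of rank $q$, and outside the thin set of Lemma \ref{lem:forecast}. We repeat the induction, with $x=x^j$ the state of a regular triple $\theta_j\in\Theta_{n-j}$ driven by $\epsilon$.

By invertibility, $x_t^j$ is a limit of finite filters of $Cx^j$, and $Cx^j\approx m^{-1/2}\bar\Lambda'z^j$. Hence $\bar x\approx x^j$. For the same reason, the optimal error is approached by fixed finite encoders applied to $m^{-1/2}\bar\Lambda'z^j$, with fixed finite decoders. These are admissible for large $m$, since the lags tend to infinity.

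Thus the argument in (a) applies. It produces a deflation $\theta_{j+1}$ of $\theta_j$, which is regular. Transferring \eqref{eq:resid} gives
\[
\rho^{j+1}\approx\bar\Lambda y^{j+1},\qquad c(L)\nu\approx y^j-y^{j+1},\qquad \nu_t\approx A_{12}x_{t-1}^{j+1}+B_1\epsilon_t .
\]
For $N<n$, $\theta_N$ is minimal and non-empty, so $\Delta_{m,N}\to\Vert y_t^N\Vert_2^2>0$ along the subsequence. For $N\geq n$ the limit is zero.

Consider the forecasts. By \eqref{eq:limitfit} and $c(0)=C_1$, the forecast from component $j+1$, divided by $m^{1/2}$, is asymptotically
\[
\bar\Lambda\big(c(L)\nu_{t+1}-C_1\nu_{t+1}\big)\approx\bar\Lambda\big(y^j_{t+1}-y^{j+1}_{t+1}-C_1B_1\epsilon_{t+1}-C_1A_{12}x_t^{j+1}\big).
\]
The first three terms in the last bracket equal $P(y^j_{t+1}-y^{j+1}_{t+1}\mid\cH_t(\epsilon))$. Summing over $j$ shows that $\Phi_{m,N}\to\Vert X_0\Vert_2^2$ for $N\leq n$, with $X_0$ as in \eqref{eq:X}. This limit is positive by Lemma \ref{lem:forecast}. Components after the $n$-th have reconstructions of variance $o(m)$, and so do not change the limit.

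(c) Repeat the induction with $x$ equal to the coordinates of $y$ that have not been removed. They form a state for the flow of $(\epsilon,e)$, and $\bar x\approx x$ by \eqref{eq:observe}. The optimal competitor uses no lags, so it is always admissible. By Theorem \ref{theo:exact} and the uniqueness shown in the proof of Theorem \ref{theo:rate}(b), the limiting reconstruction removes exactly the next coordinate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Equation \eqref{eq:noise} holds for joint components too. The innovations of $y$ reconstruct it exactly, and they are approached by finite filters of $m^{-1/2}\bar\Lambda'z$. Hence $\Delta_{m,1}\to0$, that is, $m^{-1/2}b(L)f\approx\bar\Lambda y$.

The distance from $y_t$ to $\cH_t(f)$ therefore tends to zero. So does the distance from $\pi_t=P(y_{t+1}\mid\cH_t(y))$, which is a limit of finite filters of $y$. Since $y_{t+1}-\pi_t\perp\cH_t(f)$, we obtain $m^{-1/2}\widetilde z_{t+1\mid t}\approx\bar\Lambda P(\pi_t\mid\cH_t(f))\approx\bar\Lambda\pi_t$.
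\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We reduce from the maximum cut problem, which is NP-hard \citep{Karp}. Let $F$ be the adjacency matrix of a graph on $n\geq2$ vertices. Put $M=100n^4$, $\delta=M^{-3n}$ and
\[
t_i=M^i,\qquad \lambda_i=\frac{t_i^2-1}{t_i^2+1},\qquad s_i=\frac{2t_i}{t_i^2+1},\qquad
g_{ij}=\frac{s_is_j}{1-\lambda_i\lambda_j}=\frac{2t_it_j}{t_i^2+t_j^2}.
\]
Then $g_{ii}=1$, and $M^{-n}\leq g_{ij}\leq2/M$ for $i\neq j$. Take $A=\diag(\lambda_i)$, $B=\diag(s_i)$ and $C=I-\delta H$, where $H_{ij}=F_{ij}/g_{ij}$. The matrix $C$ is invertible, so $y$ is a VAR(1), and its coefficients have polynomial bit length. Also $\Gamma=I$.

Write $\ell_i=s_iu_i$. The constraint in \eqref{eq:program} is $(u_ig_{ij}u_j)_{ij}\leq I$. It implies $|u_i|\leq1$ and is invariant under changes of sign of the $u_i$. It holds when every $u_i$ equals $(1+2n/M)^{-1/2}$. On the feasible set the objective is
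\[
\Vert u\Vert^2-2\delta\,u'Fu+R(u),\qquad |R(u)|\leq\delta n^3M^{-n}.
\]
Comparison with the feasible point just given shows that a maximizer has $\sum_i(1-u_i^2)\leq3n^2/M$. Let $v$ be its vector of signs. For any choice of signs, replacing each $|u_i|$ by one changes $u'Fu$ by at most $6n^4/M=0.06$. Comparing the maximizer with its sign changes therefore gives
\[
v'Fv\leq\min_{v_0\in\{-1,1\}^n}v_0'Fv_0+0.12+n^3M^{-n}.
\]
Both quadratic forms are integers, so $v$ is a maximum cut.

Finally, $\Var(\widehat y_t)=CG(\ell)C'$ differs entrywise from $G(\ell)$ by at most $3nM^{-2n}$, while $|u_ig_{ij}u_j|\geq M^{-n}/2$. Its entries thus have signs $v_iv_j$, which determine the cut.
\end{proof}

\end{document}
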